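# How Much Community Detection Does Bootstrap Model Selection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhadra, Tang and Sengupta (2025) choose among blockmodels by using the minimized loss of spectral clustering as a test statistic, with a critical value simulated from the fitted model. Their theory concerns networks in which every label is recovered. We ask what happens to the test when some labels are wrong, and answer the question for the symmetric stochastic blockmodel (SBM) with polynomially growing degrees. Label errors bias the fitted strength of the communities, and the bias can have either sign. With two communities the test passes through three phases. If spectral clustering mislabels more than about 7.4% of the nodes, a true SBM is rejected with probability tending to one. This also happens on an Erdős–Rényi graph. With fewer errors the rejection probability tends to zero. The nominal level is reached if and only if the number of errors is $o(\sqrt n\log^2 n)$. For three or more communities and a signal-to-noise ratio above a constant, the condition becomes $o(\sqrt n\log n)$. We find the limiting size throughout this last transition, which occurs at half the exact recovery threshold.

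## 1 Introduction

Fitting a blockmodel involves estimating the communities and deciding whether the model is rich enough. Bhadra et al. (2025) carry out both tasks with one loss function. In the first stage of their workflow, $K$-means is applied to the adjacency spectral embedding. The minimizer estimates the communities, and the minimum tests the SBM against its degree-corrected extension. The test is calibrated by simulating from the SBM fitted to the estimated labels. They prove exact recovery and an upper bound on the loss when the signal is strong, and leave the validity of the bootstrap open.

This design passes every clustering error on to the null distribution. The issue is not confined to extreme cases: ten of the twelve null designs in their simulation study of this test lie below the first-order threshold for exact recovery. We therefore ask how accurate the labels must be for the test to keep its level, and in which direction it fails otherwise.

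Earlier work gives sufficient conditions for other tests. The null theory of Lei (2016) assumes exact recovery. Zhang and Amini (2023) allow a sufficiently small mislabeling rate in their chi-square test. Yanchenko et al. (2026) avoid the issue by splitting the data. The closest study of the bootstrap is by Shao and Le (2024), who show that estimating $n$ degree parameters biases the parametric bootstrap for subgraph counts. They explicitly set aside the effect of label errors. The error rate of spectral clustering is itself well understood (Nadakuditi and Newman, 2012; Abbe et al., 2020; Zhang, 2023). It is also classical that fitting a mixture to estimated labels creates bias (Bryant and Williamson, 1978). We know of no earlier work that finds the size of this test when recovery is imperfect.

We obtain a necessary and sufficient condition, together with the limiting size when it fails. Two effects compete. Wrong labels dilute the true communities, which weakens the fitted model. The labels are also chosen to agree with the noise, which strengthens it. For two communities the second effect wins below an explicit signal strength, and the first wins above it. For strong signals the two cancel to leading order, and the small remainder determines how many errors the test can tolerate.

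Section 2 describes the procedure and Section 3 states the results. Section 4 evaluates the limiting formulas, and Section 5 lists what remains open. Proofs are in the supplementary material.

*Notations, models, and setup:* Let $A$ be the adjacency matrix of a simple graph on $n$ nodes. Edges are independent with probabilities $P_{ij}=\Omega_{\tau_i\tau_j}$, where $\tau_i\in[K]$ and $K\ge2$ is fixed and known. Community $k$ is $\mathcal G_k$ and has size $n_k$. In the true model $n_k=n/K$, and $\Omega$ has diagonal entries $p$ and off-diagonal entries $q\le p$. Put
$$\rho=\frac{p+(K-1)q}{K},\qquad \sigma^2=n\rho(1-\rho),\qquad \lambda=\frac{n(p-q)}{K\sigma},\qquad z=\sqrt{(\lambda^2-1)_+}.$$
We call $\lambda$ the signal strength. The spectral detection threshold is $\lambda=1$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The letters $g,g'$ denote independent standard normal variables or vectors. Let $J=\mathbf 1\mathbf 1^\top/K$ and $\Pi=I_K-J$. The norm $\|\cdot\|$ is Euclidean or spectral, and positive constants $c,C$ may change from line to line. An event holds *with high probability* if its complement has probability $O(n^{-D})$ for every $D$.

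## 2 Methodology

### 2.1 Objective function and community detection

Let $\widehat U\in\mathbb R^{n\times K}$ contain orthonormal eigenvectors of $A$ for the $K$ eigenvalues largest in magnitude. For an assignment $\tau'$ with cluster means $\mathcal C_k$, define
$$Q_1(\tau')=\sum_{i=1}^n\|\widehat U_i-\mathcal C_{\tau'_i}\|^2 .$$
Let $\widehat\tau$ be a minimizer, and let $T(A)=Q_1(\widehat\tau)$.

### 2.2 Bootstrap-based model selection

The fitted SBM has labels $\widehat\tau$. For its block probabilities we use the usual estimate: $\widehat\Omega_{k\ell}$ is the average of $A_{ij}$ over pairs $i\ne j$ with $\widehat\tau_i=k$ and $\widehat\tau_j=\ell$. Let $A^*$ be drawn from this model. The $p$-value is
$$\widehat\pi=\mathbb P\{T(A^*)\ge T(A)\mid A\},$$
and the SBM is rejected when $\widehat\pi<\alpha$, for a fixed $\alpha\in(0,1)$. This is the first test of Bhadra et al. (2025), with the Monte Carlo average replaced by its limit.

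### 2.3 Signal strength of the fitted model

For any SBM on $n$ nodes, define
$$V_{ik}=\frac{\mathbb I(\tau_i=k)}{\sqrt{n_k}},\qquad \Theta_{k\ell}=\frac{\sqrt{n_kn_\ell}\,\Omega_{k\ell}}{\sigma},\qquad W=\frac{A-\mathbb EA}{\sigma},$$
so that $P/\sigma=V\Theta V^\top$. Here $\rho$ and $\sigma$ always refer to the true model. Write
$$\Theta=\theta_0\,\omega\omega^\top+\Xi,\qquad \theta_0=n\rho/\sigma,\qquad \omega_k=\sqrt{n_k/n}.$$
The true model has $\Xi=\lambda\Pi$. For the fitted model, taking block averages of $A-\rho(\mathbf 1\mathbf 1^\top-I)$ gives
$$\widehat\Xi=\lambda\,\widehat V^\top V\,\Pi\,V^\top\widehat V+\widehat V^\top W\widehat V+O\{(\lambda+\|W\|)/n\}. \tag{1}$$
The first term is the diluted signal and the second is the fitted noise. We define the *fitted strength* $\widehat\lambda$ as the smallest absolute eigenvalue of $\widehat\Theta$.

## 3 Theoretical results

We make the following assumptions.

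- **A1.** The network follows the symmetric SBM of Section 1, with $0\le\lambda\le\log n$.
- **A2.** $n^{c_0}\le n\rho\le n/4$ for some constant $c_0>0$.

The range in **A1** runs from the Erdős–Rényi graph to well beyond the exact recovery threshold $K\lambda^2\sim4\log n$. Assumption **A2** allows any polynomial rate of growth for the degrees.

The fitted model is not exactly symmetric, so we first describe the embedding in a larger class. Call a sequence of SBMs *regular* if $n_k\ge n/(2K)$, if $\max_{k,\ell}|\Omega_{k\ell}-\rho|\le\sigma\log^2 n/n$, and if every eigenvalue of $\Theta$ has magnitude at least $1+\eta_0$ for a fixed $\eta_0>0$. Put
$$\Lambda=\Theta^{-1},\qquad \Gamma=(I-\Lambda^2)^{1/2},\qquad H=\sqrt n\,WV.$$

**Lemma 3.1.** Consider a regular SBM under **A2**. There is an orthogonal matrix $O$, depending on $A$, such that $X=\sqrt n\,\widehat UO$ has the following property. For each $i\ne j$ one can construct independent standard normal vectors $g_i,g_i',g_j,g_j'\in\mathbb R^K$ such that, with high probability and uniformly in $i,j$,
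$$X_l=\sqrt n\,\Gamma V_l+\Lambda g_l+O(n^{-c}),\qquad H_l=\Gamma g_l+\Lambda g_l'+O(n^{-c}),\qquad l\in\{i,j\}.$$

The form of this limit is familiar from spiked Gaussian matrices (Montanari and Venkataramanan, 2021). We need a coupling with a very small failure probability because we will count events of probability about $n^{-1/2}$.

### 3.1 Two communities and bounded signal strength

Put $\beta=2\Phi(z)-1$ and $h=\mathbb E|z+g|=z\beta+2\phi(z)$, and define
$$L(\lambda)=1-\frac{h^2}{1+z^2},\qquad \psi(\lambda)=\frac{\beta^2+h^2+4\phi(z)^2}{\sqrt{1+z^2}}.$$
The first theorem shows that the bootstrap samples have the wrong signal strength, so their loss converges to the wrong constant.

**Theorem 3.1.** Let **A1**–**A2** hold with $K=2$ and a fixed $\lambda\ne1$. Then, in probability,
$$T(A)\to L(\lambda),\qquad \widehat\lambda\to\psi(\lambda),\qquad T(A^*)\to L(\psi(\lambda)).$$
The equation $\psi(\lambda)=\lambda$ has exactly one solution, $\lambda_*\approx1.760$, and
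$$\mathbb P(\widehat\pi<\alpha)\longrightarrow\begin{cases}1,&\lambda<\lambda_*,\\ 0,&\lambda>\lambda_*.\end{cases}$$

**Remark 3.1.** For $\lambda>1$ the mislabeled fraction tends to $\bar\Phi(z)$, which is about $0.074$ at $\lambda_*$. Labels that are 90% correct thus lead to rejection of a true SBM with probability tending to one.

**Remark 3.2.** For $\lambda<1$ the fitted strength tends to $4/\pi$. This is the constant obtained by rounding the top eigenvector in the Sherrington–Kirkpatrick model (Aizenman et al., 1987). Because $4/\pi>1$, communities fitted to pure noise are detectable in the bootstrap samples, which therefore cluster better than the data.

### 3.2 Any number of communities and large signal strength

Let $t=z\sqrt{K/2}$, and define
$$\delta=\frac{2(K-2)\,\bar\Phi(t)+4\,\mathbb E(g-t)_+^2}{\lambda}>0,\qquad b_n=\sqrt{2(K-1)n}\;\frac{\delta}{\lambda}.$$
The next theorem identifies $\delta$ as the bias of the fitted strength. The quantity $b_n$ is the resulting shift of the bootstrap distribution, measured in standard deviations.

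**Theorem 3.2.** There is a constant $\lambda_0$, depending only on $K$, for which the following holds. Under **A1**–**A2** and $\lambda\ge\lambda_0$,
$$\widehat\lambda=\lambda-\delta\{1+O(\lambda^{-6})\}+O_P(n^{-1/2}),$$
and
$$\mathbb P(\widehat\pi<\alpha)=\Phi\{\Phi^{-1}(\alpha)-b_n\}+o(1).$$

Set $N_n=n(K-1)\bar\Phi(t)$. The proof shows that the number of mislabeled nodes is $N_n\{1+O(\lambda^{-10})\}+O(n^{1/3})$ with probability tending to one. The theorem can therefore be restated in terms of clustering errors.

**Corollary 3.1.** For $K=2$ let $\ell_n=\log^2n$ and $c_K=8\sqrt2$. For $K\ge3$ let $\ell_n=\log n$ and $c_K=K(K-2)\sqrt{2/(K-1)}$. In the setting of Theorem 3.2, if $N_n/(\sqrt n\,\ell_n)\to x\in[0,\infty]$, then
$$\mathbb P(\widehat\pi<\alpha)\to\Phi\{\Phi^{-1}(\alpha)-c_Kx\}.$$
In particular, the size tends to $\alpha$ if and only if $N_n=o(\sqrt n\,\ell_n)$.

**Remark 3.3.** Suppose $K\lambda^2\sim\gamma\log n$. The size tends to $0$ for $\gamma<2$ and to $\alpha$ for $\gamma>2$, while the exact recovery threshold is $\gamma=4$. For $2<\gamma<4$ the bootstrap is valid although polynomially many labels are wrong.

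## 4 Numerical illustration

The table evaluates the limits in Theorem 3.1. The entries come from the formulas and are not simulation results.

| $\lambda$ | Mislabeled fraction | $\psi(\lambda)$ | $L(\lambda)$ | $L(\psi(\lambda))$ | Limiting size |
|---|---|---|---|---|---|
| below 1 | – | 1.273 | 0.363 | 0.341 | 1 |
| 1.414 | 0.159 | 1.458 | 0.319 | 0.312 | 1 |
| $\lambda_*\approx1.760$ | 0.074 | 1.760 | 0.260 | 0.260 | not determined |
| 2.236 | 0.023 | 2.232 | 0.186 | 0.187 | 0 |

The gap between the two losses is much larger for weak signals. We therefore expect the excess rejections to appear at smaller $n$ than the conservative behavior.

## 5 Discussion

The test keeps its level without exact recovery, but consistency of the labels is not enough. Up to an explicit logarithmic factor, it tolerates $\sqrt n$ errors. With two weakly separated communities, a rejection should not be read as evidence of degree heterogeneity.

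Our results do not cover the points $\lambda=1$ and $\lambda=\lambda_*$, or the range $\lambda<\lambda_0$ when $K\ge3$. That range requires the optimal $K$-point quantizer of a Gaussian mixture in dimension $K-1$. Unbalanced models, logarithmic degrees and the second test of the workflow also remain open. Since the failure comes from the bias in (1), it would be useful to study calibrations that estimate the signal strength without using the labels.

---

# Supplementary material

Statements proved for arbitrary deterministic sequences of regular models are applied to the fitted model conditionally on $A$. This is justified by passing to subsequences along which the hypotheses hold almost surely.

## A1 Proof of Lemma 3.1

In a regular model, and in the Erdős–Rényi model, $|W_{ij}|\le1/\sigma$ and $\operatorname{Var}W_{ij}=\{1+O(n^{-c})\}/n$ for $i\ne j$. We use three known facts.

- **(F1)** Take a convex 1-Lipschitz function of independent variables, each confined to an interval of length $1/\sigma$. It deviates from its mean by more than $u$ with probability at most $Ce^{-c\sigma^2u^2}$ (Talagrand, 1995).
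- **(F2)** $\mathbb E\|W\|\le2+o(1)$ (Benaych-Georges et al., 2020). By (F1), $\|W\|\le2+o(1)$ with high probability, and $\mathbb E(1+\|W\|)^k\le C^k$ for $k\le4\log n$.
- **(F3)** Take a sum of independent centered vectors of fixed dimension and norm at most $B$. It can be coupled with a centered normal vector of the same covariance so that the distance exceeds a given $u$ with probability at most $Ce^{-cu/B}$ (Zaitsev, 1987; see Berthet and Mason, 2006, Eq. (1.1)).

Let $R(w)=(I-wW)^{-1}$. For real $|w|<1/2$, let $m(w)\in(-1,1)$ solve $m=w(1+m^2)$, and put $r(w)=1+m(w)^2$. The next lemma uses the standard Schur complement method, as in Erdős et al. (2013).

**Lemma A1.** Fix $w_0<1/2$ and deterministic vectors $x,y$ with bounded entries. With high probability, uniformly over real $|w|,|w'|\le w_0$:

(a) $\|R(w)x\|_\infty\le C\log n$ and $\|\{R(w)-R(w')\}x\|_\infty\le C|w-w'|\log n$. Also $\|W^kx\|_\infty\le C3^k\log n$ for all $k$.

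(b) $R_{ij}(w)=r(w)\,\mathbb I(i=j)+O(n^{-c})$.

(c) $x^\top R(w)y=r(w)\,x^\top y+O(n^{1-c})$ and
$$x^\top R(w)R(w')y=\frac{m(w)-m(w')}{w-w'}\,x^\top y+O(n^{1-c}).$$
The quotient is read as a derivative when $w=w'$. The same statements hold after deleting two nodes.

*Proof.* By (F2) and a fine grid, it suffices to treat fixed $w,w'$. Let $R^{(i)}$ be the resolvent with node $i$ deleted, and let $W_i$ be the deleted column. Then
$$(Rx)_i=R_{ii}\{x_i+wW_i^\top R^{(i)}x\},\qquad (R^{(i)}x)_j=(Rx)_j-\frac{R_{ji}(Rx)_i}{R_{ii}}. \tag{A1}$$

For (a), allow complex $w$ in a disc of radius strictly between $\max(w_0,1/3)$ and $1/2$. There $\|R\|\le C$ and $\operatorname{Re}R_{ii}\ge1/2$, so $\|R^{(i)}x\|_\infty\le C\|Rx\|_\infty$. Bernstein's inequality, conditionally on $R^{(i)}$, gives
$$\|Rx\|_\infty\le C\log n+C\sigma^{-1}\log^2n\,\|Rx\|_\infty .$$
This proves the first bound. Cauchy's formula gives the other two.

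For (b), let $j\ne i$. Bernstein's inequality gives $R_{ij}=wR_{ii}W_i^\top R^{(i)}e_j=O(n^{-c})$. Put $\bar r=\operatorname{tr}R/n$. Applying (F1) to $\|(R^{(i)})^{1/2}W_i\|$ gives
$$1/R_{ii}=1-w^2W_i^\top R^{(i)}W_i=1-w^2\bar r+O(n^{-c}).$$
Thus $\bar r(1-w^2\bar r)=1+O(n^{-c})$. The two roots of the limiting equation are separated. Continuity in $w$ and $\bar r(0)=1$ select $r(w)$.

For (c), polarization lets us take $y=x$. The map $W\mapsto x^\top Rx/n$ is convex and Lipschitz on $\{\|W\|\le2+\eta\}$ for small $\eta$, and has a convex Lipschitz extension. By (F1), it lies within $n^{-c}$ of a constant with high probability. By (A1) and (b), it also equals
$$r(w)\frac{x^\top x}{n}+\frac{m(w)}n\sum_ix_iW_i^\top R^{(i)}x+O(n^{-c}).$$
Each summand has mean zero given $R^{(i)}$, which identifies the constant. The second formula follows from $wR(w)-w'R(w')=(w-w')R(w)R(w')$. If $|w-w'|<n^{-c/2}$, first move $w'$ to distance $n^{-c/2}$ from $w$. ∎

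*Proof of Lemma 3.1.* The statement is invariant under an orthogonal change of basis in $\mathbb R^K$, so take $\Theta=\operatorname{diag}(\theta_a)$. The columns $v^a$ of $\sqrt nV$ have bounded entries. Put
$$m_a=\frac1{\theta_a},\qquad w_a=\frac{m_a}{1+m_a^2},\qquad y^a=\frac{\sqrt{1-m_a^2}}{1+m_a^2}\,R(w_a)v^a .$$
Since $m'(w)=(1+m^2)^2/(1-m^2)$, Lemma A1(c) gives
$$n^{-1}y^{a\top}y^b=\mathbb I(a=b)+O(n^{-c}),\qquad n^{-1}y^{a\top}v^b=\Gamma_{ab}+O(n^{-c}). \tag{A2}$$

Let $B=V\Theta V^\top+W$, and choose $w_0<1/2$ with $m(w_0)>1/(1+\eta_0)$. By Sylvester's law of inertia, $B$ has as many eigenvalues above $1/w_0$ as $w_0\Theta V^\top R(w_0)V$ has above $1$. By Lemma A1(c) and Ostrowski's theorem, the eigenvalues of the latter matrix are $m(w_0)\theta_a\{1+o(1)\}$. The same argument applies at $-w_0$. Hence $B$ has $K$ eigenvalues of magnitude above $1/w_0$. By Weyl's inequality, the others have magnitude at most $\|W\|$.

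The matrix $(A+\rho I)/\sigma$ differs from $B$ by a diagonal matrix of norm at most $\log^2n/n$, and $\rho/\sigma\to0$. By the Davis–Kahan theorem, we may replace $\widehat U$ by the leading eigenvectors of $B$. After a rotation, the Frobenius error is $O(\log^2n/n)$.

Let $u$ be one of these eigenvectors, with eigenvalue $1/w$. Then $u=R(w)V\xi$, where $\xi=w\Theta V^\top u$ and $\|\xi\|=\|(I-wW)u\|\le2$. Therefore
$$\Lambda\xi=wV^\top R(w)V\xi=m(w)\xi+O(n^{-c}).$$
It follows that $|w-w_a||\xi_a|\le|m(w)-m_a||\xi_a|=O(n^{-c})$. By Lemma A1(a), $\sqrt n\,u$ is entrywise within $O(n^{-c})$ of $\sum_a\xi_aR(w_a)v^a$. Together with (A2), this gives an orthogonal $O$ such that, entrywise,
$$\sqrt n\,\widehat UO=[y^1|\cdots|y^K]+O(n^{-c}). \tag{A3}$$

Finally, define $\widetilde y^a$ like $y^a$, with nodes $i$ and $j$ deleted. The block form of (A1) and Lemma A1(b) give, for $l\in\{i,j\}$,
$$y^a_l=\Gamma_{aa}v^a_l+m_a\sum_{k\ne i,j}W_{lk}\widetilde y^a_k+O(n^{-c}),\qquad H_{la}=\sum_{k\ne i,j}W_{lk}v^a_k+O(n^{-c}).$$
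Given the remaining graph, these are sums of independent vectors of norm $O(\log n/\sigma)$, and the sums for $i$ and $j$ are independent. By (A2) for the minor, the covariance for each node is
$$\begin{pmatrix}I&\Gamma\\ \Gamma&I\end{pmatrix}+O(n^{-c}).$$
The displayed matrix is the covariance of $(g,\Gamma g+\Lambda g')$. Apply (F3), and then correct the covariance at a cost of $O(n^{-c/2}\log n)$. ∎

## A2 Proof of Theorem 3.1

**Step 1: the limiting two-means problem.** Let $S$ be $z+g$ multiplied by an independent uniform sign. The centers $u\pm u'$, with $u'\ge0$, have loss $\mathbb E(|S-u|-u')^2$. Its minimum over $u'$ is $\operatorname{Var}|S-u|$.

For $u>0$, put $F=\mathbb P(|S|<u)$ and $e=\mathbb E(S-u\mid S>u)$. By symmetry, $\mathbb E|S-u|=u+(1-F)e$, and its derivative is $F$. Hence
$$\tfrac12\tfrac{d}{du}\operatorname{Var}|S-u|=(1-F)(u-Fe).$$
With $d=(z-u)_+$ we have $F\le2u\phi(d)$. We also have $e\le d+\sqrt{2/\pi}$, because $\mathbb E(g-x\mid g>x)\le(-x)_++\sqrt{2/\pi}$. The maximum of $2\phi(d)(d+\sqrt{2/\pi})$ is less than $0.94$. So the derivative is positive, and $u=0$ is the unique minimizer.

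Put $Y=S/\sqrt{1+z^2}$. The optimal $K$-means loss is continuous under weak convergence with convergence of second moments. The optimal centers also converge when the limiting centers are unique (Pollard, 1982). This gives the following implication.

(∗) Suppose that, after a rotation, the empirical law of the rows of $\sqrt n\,\widehat U$ tends to the law of $(1,Y)$. Then $T\to1-h^2/(1+z^2)$. Moreover, the vector $x\in\{\pm1\}^n$ that encodes $\widehat\tau$ agrees, up to a global sign, with the sign of the second column at all but $o(n)$ nodes.

Second moments converge automatically, since each column has mean square one.

Now consider a regular model with $n_1/n\to1/2$ and $\|\Xi\|\le C$, whose smaller absolute eigenvalue tends to $\theta>1$. The other eigenvalue of $\Theta$ diverges, with eigenvector $\omega+o(1)$. Lemma 3.1 and Chebyshev's inequality verify the hypothesis of (∗) with $z^2=\theta^2-1$. So $T\to L(\theta)$ in any such model.

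If the fitted clusters have sizes $n/2+o(n)$, then (1) gives
$$\widehat\lambda=\big|\lambda(s^\top x/n)^2+x^\top Wx/n\big|+o_P(1), \tag{A4}$$
where $s\in\{\pm1\}^n$ encodes $\tau$.

**Step 2: the case $\lambda>1$.** By Step 1 and Lemma 3.1, $T(A)\to L(\lambda)$, the fitted clusters are balanced, and $|s^\top x|/n\to\beta$. Let $y$ be the column in (A3) that belongs to $s$. It is a constant multiple of $R(w)s$, where $m(w)=1/\lambda$.

Let $f$ be smooth, increasing and equal to the sign function outside $[-\eta,\eta]$. Put $\Psi=f(y)^\top Wf(y)/n$, with $f$ applied entrywise. Flipping the edge $ij$ changes $y$ to $y'$, where
$$y'-y=\pm\frac w\sigma\,(y_j'\,Re_i+y_i'\,Re_j). \tag{A5}$$
Lemma A1 also holds for the flipped graph, since a flip changes probabilities by a factor of at most $n$. In particular, $y_i'-y_i=\pm\{y_j+O(n^{-c})\}/(\lambda\sigma)$.

Let $\Delta_{ij}$ denote the change in a function when $A_{ij}$ goes from $0$ to $1$. For any function $F$ of the graph, $\mathbb E(W_{ij}F)=\sigma^{-1}P_{ij}(1-P_{ij})\,\mathbb E\Delta_{ij}F$. With Lemma 3.1, this gives
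$$\mathbb E\Psi=\frac{2}{\lambda n^2}\sum_{i\ne j}\mathbb E\{f'(y_i)\,y_jf(y_j)\}+o(1)\to\frac2\lambda\,\mathbb Ef'(Y)\,\mathbb E\{Yf(Y)\}.$$

For the variance, let $a$ be the entrywise product of $f'(y)$ and $Wf(y)$. With high probability, $\|a\|^2\le Cn$, $\|Wf(y)\|_\infty\le C\sigma$ and $\|y'-y\|\le C\log n/\sigma$. Taylor's formula and (A5) give
$$|\Delta_{ij}\Psi|\le\frac{C\log^2n}{n\sigma}\{1+|(Ra)_i|+|(Ra)_j|\}.$$
By the Efron–Stein inequality, $\operatorname{Var}\Psi\le C\rho\sum_{i<j}\mathbb E(\Delta_{ij}\Psi)^2=O(\log^4n/n)$. Exceptional events are negligible because $|\Psi|\le n$.

Finally, $|\Psi-x^\top Wx/n|\le C\sqrt\eta+o_P(1)$. As $\eta\to0$, we have $\mathbb Ef'(Y)\to2\lambda\phi(z)$ and $\mathbb E\{Yf(Y)\}\to h/\lambda$. By (A4),
$$\widehat\lambda\to\lambda\beta^2+4\phi(z)h/\lambda=\psi(\lambda).$$

**Step 3: the case $\lambda=0$.** The first eigenvector is $\mathbf 1/\sqrt n+o(1)$. Let $y$ be $\sqrt n$ times the second. Its eigenvalue in $A/\sigma$ has magnitude $2+o(1)$, by interlacing, (F2) and the semicircle law. The eigenvalue equation gives $\mathbf 1^\top y/n=O(1/\theta_0)$. Hence $|y^\top Wy|/n\to2$.

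We also use complete delocalization. For every $\varepsilon>0$, all unit eigenvectors of the Erdős–Rényi graph under **A2** have entries at most $n^{\varepsilon-1/2}$ in magnitude, with probability tending to one (Erdős et al., 2013, Theorem 2.16; see also He et al., 2025). Thus $y$ belongs to
$$\mathcal S=\{v:\|v\|^2=n,\ \|v\|_\infty\le n^\varepsilon\}.$$
For bounded Lipschitz functions $f_0,f$, define
$$\Psi(v,W)=\frac1n\sum_if_0(v_i)+\frac1nf(v)^\top Wf(v),\qquad \Psi_0=\mathbb Ef_0(g)+2\{\mathbb E\,gf(g)\}^2 .$$
We show that $\Psi(v,W)\to\Psi_0$ whenever $v\in\mathcal S$ and $v^\top Wv/n\to2$.

First replace $W$ by a matrix $G$ from the Gaussian orthogonal ensemble with off-diagonal variance $1/n$. Write $G=ODO^\top$, with $O$ uniform on $SO(n)$ and independent of the diagonal matrix $D$. Condition on $D$, and fix $u$ with $\|u\|^2=n$.

The vector $v=Ou$ is uniform on the sphere. So its empirical law tends to $N(0,1)$, and $f(v)=\{\mathbb E\,gf(g)+o_P(1)\}v+v'$ with $v'\perp v$. Given $v$, the vector $O^\top v'$ is uniform on a sphere in $u^\perp$. Since $\|D\|\le3$ and $\operatorname{tr}D=o(n)$, we obtain, uniformly in $u$,
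$$\Psi(Ou,G)=\mathbb Ef_0(g)+\{\mathbb E\,gf(g)\}^2\,u^\top Du/n+o_P(1).$$
The left side is $C$-Lipschitz in $O$. By concentration on $SO(n)$, an error larger than $\eta$ has probability at most $2e^{-c\eta^2n}$.

Choose $\xi>0$ small enough to allow a union bound over an $\eta\sqrt n$-net of the sphere in the span of the top $\xi n$ eigenvectors of $D$. By the semicircle law, every $u$ with $u^\top Du/n\ge2-\eta'$ is within $\eta\sqrt n$ of this sphere if $\eta'$ is small. After rescaling $\eta$, we conclude that, with probability tending to one,
$$\|v\|^2=n,\quad v^\top Gv/n\ge2-\eta'\quad\Longrightarrow\quad|\Psi(v,G)-\Psi_0|\le\eta.$$
Choose $\kappa>0$ with $\kappa|\Psi-\Psi_0|\le\eta'$ for all matrices of norm at most $3$. For either sign, the function
$$\mathcal M_\pm(W)=\max_{v\in\mathcal S}\big[v^\top Wv/n\pm\kappa\{\Psi(v,W)-\Psi_0\}\big]$$
then satisfies $\mathcal M_\pm(G)\le2+\kappa\eta+o_P(1)$.

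We transfer this bound by Lindeberg's method (Chatterjee, 2006). The diagonal of $G$ has norm $o_P(1)$ and can be removed. Replace $\mathcal S$ by a $1$-net, whose log-cardinality is at most $n\log n$. Replace the maximum by a log-sum-exp with inverse temperature $n\log^2n$. Both replacements cost $o(1)$.

Each function in the maximum is affine in $W_{ij}$, with slope $O(n^{2\varepsilon-1})$. So a smooth test function of the smoothed maximum has third derivative $O(n^{6\varepsilon-1}\log^4n)$ in each entry. The third absolute moments of the entries sum to $O(n/\sigma)$. The total replacement error is therefore $O(n^{6\varepsilon}\log^4n/\sigma)$, which vanishes for small $\varepsilon$.

Thus $\mathcal M_\pm(W)\le2+2\kappa\eta$ with probability tending to one. Any $v\in\mathcal S$ with $v^\top Wv/n=2+o(1)$ then has $|\Psi(v,W)-\Psi_0|\le3\eta$, as claimed. The same argument applies to $-W$.

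Apply the claim to $y$. Taking $f=0$ shows that its empirical law tends to $N(0,1)$. By (∗), $T(A)\to1-2/\pi$ and the fitted clusters are balanced. Taking $f_0=0$ and letting $f$ approach the sign function gives $\widehat\lambda\to2(\mathbb E|g|)^2=4/\pi$.

**Step 4: the case $0<\lambda<1$.** The conclusions of Step 3, and the bound $\|\widehat\Xi\|\le C$, are invariant under permuting nodes. We may therefore choose $s$ uniformly among balanced sign vectors and use a second moment argument, as in Banerjee (2018). Let $s'$ be an independent copy of $s$. The likelihood ratio with respect to the Erdős–Rényi graph has second moment
$$\mathbb E\prod_{i<j}\Big(1+\frac{\lambda^2}ns_is_js_i's_j'\Big)\le\mathbb E\exp\Big\{\frac{\lambda^2(s^\top s')^2}{2n}\Big\}.$$
Serfling's (1974) inequality gives $\mathbb P(|s^\top s'|\ge u)\le2e^{-u^2/(2n+4)}$, so this moment is bounded. By the Cauchy–Schwarz inequality, the conclusions of Step 3 hold for every fixed $\lambda<1$.

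**Step 5: comparing the limits.** The derivative of $h^2/(1+z^2)$ in $z$ has the sign of $\beta-2z\phi(z)$, which is positive for $z>0$. So $L$ is strictly decreasing on $[1,\infty)$.

For $\lambda\ge1$, write $\phi=\phi(z)$ and
$$\chi(z)=\lambda\{\psi(\lambda)-\lambda\}=(1+z^2)(\beta^2-1)+4z\beta\phi+8\phi^2 .$$
Then
$$\chi'=2z(\beta^2-1)+8\beta\phi-8z\phi^2,\qquad \chi''=2(\beta^2-1)+8\phi^2+16z^2\phi^2,$$
and
$$\frac{\chi'''}{8\phi^2}=\frac\beta\phi+2z-4z^3=4z-\frac{10}3z^3+2\sum_{k\ge2}\frac{z^{2k+1}}{(2k+1)!!}.$$
By Descartes' rule of signs for power series, $\chi'''$ has at most two positive zeros. Now $\chi'(0)=0$, and $\chi,\chi',\chi''$ vanish at infinity. If $\chi$ had two positive zeros, Rolle's theorem would give two for $\chi'$, three for $\chi''$ and three for $\chi'''$. So $\chi$ has at most one. Since $\chi(1.44)>0>\chi(1.46)$, it has exactly one, $z_*\approx1.448$. Put $\lambda_*=\sqrt{1+z_*^2}$.

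For $\lambda<\lambda_*$ we obtain $\psi(\lambda)>\max(\lambda,1)$. For $\lambda>\lambda_*$ we obtain $\lambda>\psi(\lambda)\ge z^2/\sqrt{1+z^2}>1$. In both cases the fitted model is regular, so Step 1 gives $T(A^*)\to L(\psi(\lambda))$. This limit is below $L(\lambda)$ in the first case and above it in the second. Hence $\widehat\pi\to0$ and $\widehat\pi\to1$, respectively. ∎

## A3 Proof of Theorem 3.2

Put
$$\epsilon=\bar\Phi(t),\qquad \mathcal E=\epsilon\lambda^{-10}+n^{-2/3},\qquad \kappa=z/\lambda,\qquad u_{k\ell}=(e_\ell-e_k)/\sqrt2 .$$
In this section, $O(\cdot)$ denotes a bound that holds with probability tending to one, with a constant depending only on $K$. We take $\lambda_0$ large. Since $\lambda\le\log n$, every $n^{-c}$ is eventually smaller than any fixed power of $1/\lambda$.

**Step 1: the mislabeled nodes.** This step applies to any regular model with
$$n_k/n=1/K+O(\lambda^{-40}),\qquad \Lambda=\lambda^{-1}\Pi+O(\lambda^{-40}). \tag{A6}$$
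The true model is one such model. For community $k$, let $\mathsf G_k$ be the normal vector that approximates $(X_i,H_i)$ in Lemma 3.1. With $\nu_k=\sqrt K(J+\kappa\Pi)e_k$,
$$\mathsf G_k=\big(\nu_k+\lambda^{-1}\Pi g,\ (J+\kappa\Pi)g+\lambda^{-1}\Pi g'\big)+O\{\lambda^{-40}(1+\|g\|+\|g'\|)\}.$$

Let $f$ have polynomial growth. Suppose that its size and Lipschitz constant on the ball of radius $\log^2n$ are at most a power of $\log n$. Let $P_f$ be the probability that $\mathsf G_k$ lies within $\lambda^{-40}$ of the support of $f$. Then
$$\frac1{n_k}\sum_{i\in\mathcal G_k}f(X_i,H_i)=\mathbb Ef(\mathsf G_k)+O(n^{-c}P_f+n^{-2/3}). \tag{A7}$$
Indeed, the coupling changes a summand by $O(n^{-c})$, and only when the normal vector is near the support. The normal vectors for two nodes are independent. So the mean squared error is at most $n^{-c}P_f^2+P_f\log^Cn/n+n^{-2}$. Markov's inequality gives (A7), with a smaller $c$.

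We next locate the centroids of the rows of $X$. By (A7), the community means are $\bar c_k=\nu_k+O(\lambda^{-40})$, and $n^{-1}\sum_i\|X_i-\nu_{\tau_i}\|^2=O(\lambda^{-2})$. The optimal centroids $\widehat c_k$ have no larger loss, so $n^{-1}\sum_i\|\widehat c_{\widehat\tau_i}-\nu_{\tau_i}\|^2=O(\lambda^{-2})$. After relabeling, $\widehat c_k=\nu_k+O(1/\lambda)$.

A minimizer assigns each node to a nearest centroid, and $\|\nu_k-\nu_\ell\|=\kappa\sqrt{2K}$. So a mislabeled node has $\|X_i-\nu_{\tau_i}\|\ge1/2$. By (A7), the sum of $1+\|X_i\|$ over such nodes is $O\{n(e^{-c\lambda^2}+n^{-c})\}$. Therefore $\widehat c_k=\nu_k+O(\lambda^{-40})$.

We have $\|x-\nu_k\|^2-\|x-\nu_\ell\|^2=2\kappa\sqrt K(x_\ell-x_k)$. It follows that $\widehat\tau_i$ indexes the largest coordinate of $X_i$, unless $\|X_i\|>\lambda$ or its two largest coordinates are within $\lambda^{-20}$. Call such points exceptional. For $\mathsf G_k$, consider three events:

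1. $|u_{k\ell}^\top g-t|\le\lambda^{-18}$ for some $\ell\ne k$;
2. $u_{k\ell}^\top g>t-1$ for two values of $\ell$;
3. $\|g\|+\|g'\|>\lambda^{3/2}$.

Their probabilities are at most $C\epsilon\lambda^{-17}$, $C\bar\Phi\{2(t-1)/\sqrt3\}$ and $Ce^{-c\lambda^3}$. The expectation of $1+\|\mathsf G_k\|$ on their union is thus $O(\epsilon\lambda^{-10})$. Outside the union, the first component $x$ of $\mathsf G_k$ satisfies
$$x_\ell-x_k=\sqrt2\,\lambda^{-1}(u_{k\ell}^\top g-t)+O(\lambda^{-38}).$$
It is then at distance at least $\lambda^{-20}$ from the exceptional set. Its largest coordinate is $\ell\ne k$ exactly when $u_{k\ell}^\top g>t$.

Let $\mathcal N_{k\ell}=\{i:\tau_i=k,\ \widehat\tau_i=\ell\}$ for $k\ne\ell$. Bound its indicator above and below by Lipschitz cutoffs of width $\lambda^{-21}$, and apply (A7). For every affine $f$ with bounded coefficients, this gives
$$\frac1n\sum_{i\in\mathcal N_{k\ell}}f(X_i,H_i)=\frac1K\,\mathbb E\Big[f\big(\nu_k+\lambda^{-1}\Pi g,(J+\kappa\Pi)g\big)\,\mathbb I(u_{k\ell}^\top g>t)\Big]+O(\mathcal E). \tag{A8}$$
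In particular,
$$\frac{|\mathcal N_{k\ell}|}n=\frac\epsilon K+O(\mathcal E),\qquad \frac1n\sum_{i\in\mathcal N_{k\ell}}H_i=\frac{\kappa\phi(t)}K\,u_{k\ell}+O(\mathcal E), \tag{A9}$$
and $\widehat c_k-\bar c_k=O(\epsilon+\mathcal E)$.

We also have the identity
$$Q_1(\tau)-T=\frac1n\sum_{k\ne\ell}\sum_{i\in\mathcal N_{k\ell}}\big(\|X_i-\bar c_k\|^2-\|X_i-\bar c_\ell\|^2\big)+\sum_k\frac{\widehat n_k}n\|\widehat c_k-\bar c_k\|^2 .$$
The summands in the first term are affine in $X_i$. Replacing $\bar c$ by $\nu$ costs $O(\mathcal E)$, and the last term is $O(\mathcal E)$. By (A8),
$$T=Q_1(\tau)-\operatorname{gain}(\lambda)+O(\mathcal E), \tag{A10}$$
where $\operatorname{gain}(\lambda)$ is deterministic and is the same for all models satisfying (A6).

**Step 2: the fitted model.** Return to the true model. Let $Z$ and $\widehat Z$ be the zero-one membership matrices, and put $E=\widehat Z-Z$. By (A9), $\widehat n_k/n=1/K+O(\mathcal E)$ and $V^\top\widehat V=I-K\epsilon\Pi+O(\mathcal E)$. The first term of (1) is therefore
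$$\lambda(1-2K\epsilon)\Pi+O(\lambda\mathcal E).$$
The second term is
$$V^\top WV+\frac Kn(E^\top WZ+Z^\top WE)+\frac KnE^\top WE+O(\mathcal E).$$
Here $V^\top WV=O_P(n^{-1/2})$. We have $H=\sqrt K\,WZ$ and $\sum_{k\ne\ell}u_{k\ell}u_{k\ell}^\top=K\Pi$. So (A9) gives
$$\frac KnE^\top WZ=\sqrt{2K}\,\kappa\phi(t)\,\Pi+O(\mathcal E)=\frac{2t\phi(t)}\lambda\,\Pi+O(\mathcal E).$$
Bernstein's inequality and a union bound show that, simultaneously for all sets $S,S'$ of size at most $N$,
$$|\mathbf 1_S^\top W\mathbf 1_{S'}|\le CN\Big\{\sqrt{(N/n)\log(en/N)}+\frac{\log n}\sigma\Big\}.$$
Taking $N=Cn(\epsilon+\mathcal E)$ gives $E^\top WE/n=O(\mathcal E)$.

Since $2K\lambda^2=2K+4t^2$ and $\mathbb E(g-t)_+^2=(1+t^2)\epsilon-t\phi(t)$, we have $2K\lambda\epsilon-4t\phi(t)/\lambda=\delta$. Hence
$$\widehat\Xi=(\lambda-\delta)\Pi+O(\lambda\mathcal E)+O_P(n^{-1/2}). \tag{A11}$$
An orthogonal matrix $I+O(\mathcal E)$ takes $\widehat\omega$ to $\omega$. After this rotation, $\widehat\Theta$ equals $\theta_0J+(\lambda-\delta)\Pi$, up to the errors in (A11). Normal tail asymptotics give
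$$c\,\epsilon\lambda^{-3}\le\delta\le C\epsilon. \tag{A12}$$
The expansion of $\widehat\lambda$ follows. Inverting $\widehat\Theta$ gives
$$\Lambda^*:=\widehat\Theta^{-1}=\Lambda+\frac{\delta}{\lambda(\lambda-\delta)}\Pi+O(\mathcal E)+O_P(\lambda^{-2}n^{-1/2}). \tag{A13}$$
In particular, the fitted model is regular and satisfies (A6). So (A10) holds for both $A$ and $A^*$, and the gain cancels in their difference. Stars will mark quantities computed from $A^*$ under the fitted model.

**Step 3: the loss at the true labels.** Let $M_j=V^\top W^jV$. We use Theorem 1 of Xia (2021). Put $\mathfrak P_0=I-VV^\top$, and $\mathfrak P_s=V\Lambda^sV^\top$ for $s\ge1$. If $\|W\|\|\Lambda\|<1/2$, the leading spectral projection of $V\Theta V^\top+W$ is
$$VV^\top+\sum_{k\ge1}\ \sum_{s_1+\dots+s_{k+1}=k}(-1)^{1+\#\{i:s_i>0\}}\,\mathfrak P_{s_1}W\mathfrak P_{s_2}\cdots W\mathfrak P_{s_{k+1}},$$
where the $s_i$ are nonnegative integers. Since $Q_1(\tau)=K-\operatorname{tr}(V^\top\widehat U\widehat U^\top V)$,
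$$Q_1(\tau)=\operatorname{tr}\{\Lambda^2(M_2-M_1^2)\}+\sum_{k\ge3}F_k+O(\log^2n/n). \tag{A14}$$
Each $F_k$ is a sum of at most $C^k$ signed traces. Each trace contains $k$ factors $\Lambda$, and factors $M_j$ whose indices add up to $k$. In both models $\|\Lambda\|\le2/\lambda$ and $\|M_j\|\le3^j$. Replacing one factor at a time gives
$$\sum_{k\ge3}|F_k^*-F_k|\le C\lambda^{-2}\|\Lambda^*-\Lambda\|+\sum_{j\ge1}(C/\lambda)^{\max(j,3)}\|M_j^*-M_j\|. \tag{A15}$$
The terms with $j>\log n$ contribute $O(1/n)$.

**Step 4: the matrices $M_j$.** We prove three claims. The first and third hold in any regular model.

(i) $\mathbb E\|M_j-\mathbb EM_j\|^2\le C^j/n$ for $j\le\log n$.

(ii) $\|\mathbb E(M_j^*\mid A)-\mathbb EM_j\|\le C^j(\mathcal E+n^{-1/2-c})$ for all $j\le\log n$, with probability tending to one.

(iii) $\zeta:=\sqrt{n/\{2(K-1)\}}\,\operatorname{tr}\{\Pi(M_2-\mathbb EM_2)\}$ converges in distribution to $N(0,1)$.

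For (i), let $x,y$ be columns of $V$, and expand the change in $x^\top W^jy$ when the edge $il$ is flipped. The linear terms have the form $\pm\sigma^{-1}(W^ax)_i(W^by)_l$, or the same with $i$ and $l$ exchanged. Their squares sum over $i,l$ to at most $C^j/\sigma^2$. By Lemma A1(a), the higher terms total at most $C^j\log^2n/(n\sigma^2)$ for each edge. The Efron–Stein inequality gives a variance of at most $C^j\rho/\sigma^2\le C^j/n$. The exceptional event is negligible by (F2) and the Cauchy–Schwarz inequality.

For (ii), expand $\mathbb EM_j$ over walks of length $j$. A walk that uses each of its edges $e$ exactly $r_e$ times has weight $\sigma^{-j}\prod_e\mu_{r_e}(P_e)$, multiplied by two entries of $V$. Here
$$\mu_r(u)=u(1-u)^r\Big[1-\Big(\frac{-u}{1-u}\Big)^{r-1}\Big].$$
We have $\mu_1=0$. For $r\ge2$ and $u\le1/3$, we have $\mu_r(u)>0$ and $|d\log\mu_r/d\log u|\le Cr$. So in either model every weight is within a factor $2$ of its value in the Erdős–Rényi model. Those values are nonnegative and invariant under permutations of the nodes. By (F2), their sum $\mathbb E\,\mathbf 1^\top W^j\mathbf 1$ is at most $nC^j$.

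Permuting the nodes of the fitted model does not change the law of $M_j^*$. Since $\widehat n_k=n_k+O(n\mathcal E)$, we can arrange that its labels differ from $\tau$ at only $O(n\mathcal E)$ nodes. By symmetry, walks that visit these nodes carry a fraction $O(j\mathcal E)$ of the Erdős–Rényi weight. On every other walk, the entries of $V$ change by a relative amount $O(\mathcal E)$. By (A11), the edge probabilities on such a walk change by a relative amount
$$O\{(\delta+\lambda\mathcal E+n^{-1/2}\log n)/\sigma\}=O(\mathcal E+n^{-1/2-c}).$$
The entries of $V$ are $O(n^{-1/2})$, so summing over walks proves (ii).

For (iii), $S=V\Pi V^\top$ is a projection of rank $K-1$ with entries $O(1/n)$, and
$$\operatorname{tr}(\Pi M_2)=\sum_{i,j,l}S_{jl}W_{ij}W_{il}.$$
The terms with $j=l$ have total variance $O\{1/(n\sigma^2)\}$. The others form a multilinear quadratic form with variance $\{2(K-1)+o(1)\}/n$.

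After multiplication by $\sqrt n$, each partial derivative of this form has third absolute moment $O(n^{-3/2})$, by Rosenthal's inequality. Lindeberg replacement by normal entries of the same variances therefore costs $O(n^{-1/2}/\sigma)$. In standardized normal variables the form has eigenvalues $O(1/n)$, because $0\le\operatorname{tr}(SW^2)\le\|W\|_F^2$. These eigenvalues are negligible compared with the standard deviation, which proves (iii).

**Step 5: conclusion.** By (i) and (ii), the last sum in (A15) is $O(\mathcal E)+O_P(\lambda^{-3}n^{-1/2})$. By (A13), the first term of (A15) is $O(\delta\lambda^{-4})$ plus errors of the same kind. The terms $M_1^2$ in (A14) are $O_P(1/n)$.

The remaining difference is
$$\operatorname{tr}\{(\Lambda^{*2}-\Lambda^2)M_2^*\}+\operatorname{tr}\{\Lambda^2(M_2^*-M_2)\}.$$
Here $M_2^*=I+O(n^{-c})$ and $\Lambda^2=\lambda^{-2}\Pi+O(n^{-c})$. Combining (A10), (A13) and (A14) gives
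$$T(A^*)-T(A)=\frac{2(K-1)\delta}{\lambda^3}\{1+O(\lambda^{-1})\}+\frac1{\lambda^2}\sqrt{\frac{2(K-1)}n}\,(\zeta^*-\zeta)+O(\mathcal E)+O_P(\lambda^{-3}n^{-1/2}).$$
By (A12), $\mathcal E\le C\delta\lambda^{-7}+n^{-2/3}$. Hence
$$\lambda^2\sqrt{\frac n{2(K-1)}}\,\{T(A^*)-T(A)\}=b_n\{1+O(\lambda^{-1})\}+\zeta^*-\zeta+O_P(\lambda^{-1}).$$

Pass to a subsequence along which $b_n\to b\in[0,\infty]$. If $b=\infty$, the right side tends to infinity in probability, provided $\lambda_0$ is large. Then $\widehat\pi\to1$.

If $b<\infty$, then $\lambda\to\infty$. Claim (iii), applied conditionally on $A$, gives $\widehat\pi=\Phi(b-\zeta)+o_P(1)$. Applying (iii) to $A$ gives $\mathbb P(\widehat\pi<\alpha)\to\Phi\{\Phi^{-1}(\alpha)-b\}$. ∎

## A4 Proof of Corollary 3.1

As $t\to\infty$, we have $\lambda^2\sim2t^2/K$ and $\mathbb E(g-t)_+^2\sim2\bar\Phi(t)/t^2$. Therefore
$$b_n\sim\frac{c_KN_n}{\sqrt n\,t^4}\quad(K=2),\qquad b_n\sim\frac{c_KN_n}{\sqrt n\,t^2}\quad(K\ge3).$$
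Pass to a subsequence along which $t^2/\log n$ has a limit in $[0,\infty]$. If the limit is $1$, then $b_n\sim c_KN_n/(\sqrt n\,\ell_n)$. If it is below $1$, both quantities tend to infinity. If it is above $1$, both tend to zero. In every case $b_n\to c_Kx$, and Theorem 3.2 gives the result. ∎
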